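\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{The Width of Simplices and Polytopes With Bounded Minors:\\ Algorithms and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the lattice width of an $n$-dimensional polytope given by $n+k$ inequalities $Ax\le b$, where the $n\times n$ minors of $A$ are at most $\Delta$ in absolute value. We compute it in time $2^{O(k)}\Delta\min\{\Delta,k^k\}$ times a polynomial in the input size, for arbitrary $b$. For a simplex, $O(\delta\, n\log n)$ arithmetic operations suffice after polynomial preprocessing, where $\delta$ is the smallest absolute value of an $n\times n$ minor. Earlier algorithms of this kind treated only simplices and, in general, also needed bounded minors of $(A\,b)$. The linear dependence on $\Delta$ and the exponential dependence on $k$ are necessary under SETH and ETH, respectively. In particular, we prove that for general polytopes the problem is NP-hard even if all minors of $(A\,b)$ are at most $144$ in absolute value.
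\end{abstract}

\section{Introduction}

For a matrix $A$ and sets of indices $I,J$, we write $A_{I\,J}$ for the corresponding submatrix, and a star stands for the full set of indices. If $A$ is integral, then $\Delta_r(A)$ is the largest absolute value of its $r\times r$ minors. The largest and the smallest absolute values of the non-zero minors of order $\operatorname{rank}A$ are $\Delta(A)$ and $\delta(A)$. Inequalities between vectors are componentwise.

Throughout, $P=P(A,b)=\{x\in\R^n: Ax\le b\}$ is an $n$-dimensional polytope, where $n\ge2$, the matrix $A\in\Z^{m\times n}$ has no zero rows, and $b\in\Q^m$. We put $k=m-n$, so that $k=1$ corresponds to simplices, and we abbreviate $\Delta(A)$ to $\Delta$. The binary encoding length of $(A,b)$ is $\phi$. All algorithms are deterministic.

\begin{definition}
For $c\in\R^n$, let $w_c(P)=\max_{x\in P}c^\top x-\min_{x\in P}c^\top x$. The \emph{width} $w(P)$ is the minimum of $w_c(P)$ over $c\in\Z^n\setminus\{0\}$. Any minimizer is a \emph{flat direction}.
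\end{definition}

\begin{definition}
The \emph{row width} $F$ of the system $Ax\le b$ is the minimum of $w_c(P)$ over the rows $c^\top$ of $A$.
\end{definition}

The row width can be found by linear programming, whereas computing the width is NP-hard already for simplices, by a result of Seb\H{o} \cite{SEB99}. Gribanov and Chirkov showed that bounds on minors remove this difficulty.

\begin{theorem}[\cite{GC16}]\label{GCTh}
Let $P(A,b)$ be a simplex with $b\in\Z^{n+1}$. Its width and a flat direction can be found in time $n^{2\log_2\Delta_{n-1}(A)}\,\Delta\,\Delta_n(A\,b)\poly(\phi)$. This is polynomial if $\Delta_{n-1}(A)$ and $\Delta_n(A\,b)$ are fixed.
\end{theorem}

The best later bound that we know is due to Gribanov, Malyshev, Pardalos and Veselov; see also the overview in \cite{GRIB23}.

\begin{theorem}[{\cite[Theorem 4]{GMPV18}}]\label{GMPVTh}
If, in addition, $A$ is in the Hermite normal form, then the same problem can be solved at the cost of $O(n^5\Delta^3\Delta_n(A\,b)\log\Delta)$ multiplications of numbers of polynomial size.
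\end{theorem}

Because of the factor $\Delta_n(A\,b)$, these bounds are not polynomial for fixed $\Delta$. The factor was known to be avoidable for simplices without integer points \cite{GC16,GRIB23}. Simplices given by their vertices are treated in \cite{GMV19}. For general polytopes, Henk, Kuhlmann and Weismantel \cite[Proposition 1.9]{HKW22} proved that $w(P)\le F\le\Delta\,w(P)$. This solves the problem for $\Delta=1$, but gives only an approximation otherwise. For the related problem of counting integer points, a bound linear in $\Delta$ was obtained recently in \cite{KGM26}.

Our main algorithm (Theorem \ref{MainTh}) finds the width and a flat direction of any polytope in time
\[
2^{O(k)}\,\Delta\,\min\{\Delta,k^k\}\,\poly(\phi).
\]
It needs no assumption on $b$ or on minors of smaller order. It is linear in $\Delta$ for every fixed $k$, and polynomial whenever $\Delta\le\poly(\phi)$ and $k=O(\log\phi)$. For simplices, $O(\delta(A)\,n\log n)$ operations suffice after polynomial preprocessing (Theorem \ref{SimplexTh}). So the conclusion of Theorem \ref{GCTh} holds as soon as a single $n\times n$ minor of $A$ is polynomially bounded.

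We also give two lower bounds. Under the Strong Exponential Time Hypothesis (SETH), the time $\Delta^{1-\varepsilon}\poly(\phi)$ is impossible even for simplices (Theorem \ref{SethTh}). If $k$ is unrestricted, then the problem is NP-hard even when $\Delta\le48$ and all minors of $(A\,b)$ are at most $144$ in absolute value. Under the Exponential Time Hypothesis (ETH), the time $2^{o(k)}\poly(\phi)$ is impossible for such inputs (Theorem \ref{HardTh}). Thus, unless $\mathrm P=\mathrm{NP}$, the assumption of Theorem \ref{GCTh} that cannot be dropped is the one on the number of facets.

These results locate the border of tractability in $k$: for fixed $\Delta\ge48$, it lies at $k=\Theta(\log\phi)$, assuming ETH. We leave open the complexity for general polytopes with $2\le\Delta\le47$, and whether the time $2^{O(k)}\Delta\poly(\phi)$ can be achieved.

\section{Approximation by a lattice of small index}

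The following auxiliary lemma combines two standard tools. The first is the exchange method for maximizing a determinant \cite{FED72,MSTX19}, and the second is the system of inequalities defining a Voronoi cell.

\begin{lemma}\label{LatticeLm}
Let $G\in\Z^{m\times k}$ have rank $k$, and let $D=\Delta(G)$. In polynomial time, one can find a non-singular matrix $R\in\Z^{k\times k}$ with $|\det R|\le48^kD\min\{D,k^k\}$ and the following property. For every $s\in\R^k$, there is $t\in R^{-1}\Z^k$ with $\|G(s-t)\|_\infty\le1/12$.
\end{lemma}

\begin{proof}
We construct two matrices with this property and keep the one whose determinant is smaller in absolute value.

For the first one, take a non-singular $k\times k$ submatrix $G_{N\,*}$. While $G\,G_{N\,*}^{-1}$ has an entry of absolute value greater than $2$, exchange the two corresponding rows. This more than doubles $|\det G_{N\,*}|$, so there are at most $\log_2D$ exchanges. At the end, put $R=12k\,G_{N\,*}$, so that $|\det R|\le(12k)^kD$. Rounding the components of $Rs$ gives $t\in R^{-1}\Z^k$ with $\|G_{N\,*}(s-t)\|_\infty\le1/(24k)$. Hence $\|G(s-t)\|_\infty\le2k/(24k)=1/12$.

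For the second one, we maintain a list $g_1^\top,\dots,g_{4k}^\top$ of rows of $G$, with repetitions, such that $Q=\sum_jg_jg_j^\top$ is non-singular. Initially, it contains four copies of each row of $G_{N\,*}$. By the Cauchy--Binet formula,
\begin{equation}\label{DetQ}
1\le\det Q\le\binom{4k}{k}D^2\le16^kD^2.
\end{equation}
Suppose that a row $g^\top$ of $G$ satisfies $g^\top Q^{-1}g>1/2$. Append it to the list. The new matrix $Q'$ has determinant $(1+g^\top Q^{-1}g)\det Q>\frac32\det Q$. The $4k+1$ numbers $g_j^\top(Q')^{-1}g_j$ sum to $k$, so one of them is less than $1/4$. Deleting this $g_j$ multiplies the determinant by $1-g_j^\top(Q')^{-1}g_j>3/4$. Altogether, $\det Q$ grows by a factor greater than $9/8$. By \eqref{DetQ}, after $O(k+\log D)$ such steps we have $g^\top Q^{-1}g\le1/2$ for all rows $g^\top$ of $G$.

Put $R=3Q$, so that $|\det R|\le48^kD^2$. Let $3t$ be a point of the lattice $Q^{-1}\Z^k$ closest to $3s$ in the norm $\|x\|_Q=(x^\top Qx)^{1/2}$, and let $e=3s-3t$. For each row $g^\top$, the vector $Q^{-1}g$ belongs to this lattice, because $g$ is integral. Therefore $\|e\pm Q^{-1}g\|_Q^2\ge\|e\|_Q^2$, that is, $2|g^\top e|\le g^\top Q^{-1}g\le1/2$. Hence $|g^\top(s-t)|\le1/12$.
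\end{proof}

From now on, we put
\[
L=\{h\in\R^m:A^\top h=0\},\qquad \Psi=\Delta\min\{\Delta,k^k\}.
\]
The space $L$ has dimension $k$. We use without further comment that linear programs and the Hermite and Smith normal forms, with their multipliers, are computable in polynomial time \cite{SCHR86}. In particular, the cosets of a full-rank sublattice can be listed in polynomial time per coset.

\begin{lemma}\label{NetLm}
In time $2^{O(k)}\Psi\poly(\phi)$, one can construct sets $\mathcal U\subseteq\R^m$ and $\mathcal V\subseteq L$ of rational vectors of polynomial size with the following properties.
\begin{enumerate}
\item[(a)] We have $|\mathcal U|\le48^k\Psi$, and $A^\top\hat u\in\Z^n$ for all $\hat u\in\mathcal U$. If $y\in\R^m$ and $A^\top y\in\Z^n$, then there are $p\in\Z^m$ and $\hat u\in\mathcal U$ such that $y+p-\hat u\in L$ and $\|y+p-\hat u\|_\infty\le1/12$.
\item[(b)] We have $|\mathcal V|\le27^k$, and $\|\hat h\|_\infty\le13/12$ for all $\hat h\in\mathcal V$. If $h\in L\cap[0,1]^m$, then $\|h-\hat h\|_\infty\le1/6$ for some $\hat h\in\mathcal V$.
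\end{enumerate}
\end{lemma}

\begin{proof}
Find a unimodular matrix $T$ with $TA=\binom H0$, where $H\in\Z^{n\times n}$. Then $A^\top\Z^m=H^\top\Z^n$. Let $G^\top$ consist of the last $k$ rows of $T$, so that the columns of $G$ form a basis of $L$. For a set $B$ of $n$ row indices with complement $N$, we have $A_{B\,*}=(T^{-1})_{B\,\{1,\dots,n\}}H$. Jacobi's formula for complementary minors gives $|\det A_{B\,*}|=|\det G_{N\,*}|\,|\det H|$. Hence $\Delta=\Delta(G)\,|\det H|$. Apply Lemma \ref{LatticeLm} to $G$ and list the set $\mathcal T=R^{-1}\Z^k\cap[0,1)^k$. Since $|\mathcal T|=|\det R|$, we have $|\mathcal T|\,|\det H|\le48^k\Psi$.

(a) In each coset of $H^\top\Z^n$ in $\Z^n$, choose a representative $c_0$, and then a rational solution $u_0$ of $A^\top u_0=c_0$. Let $\mathcal U$ consist of all the vectors $u_0+Gt$ with $t\in\mathcal T$. Given $y$, there is $p'\in\Z^m$ such that $A^\top(y+p')$ is one of the representatives. So $y+p'=u_0+Gs$ for some $s\in\R^k$. By Lemma \ref{LatticeLm}, $\|G(s-t-j)\|_\infty\le1/12$ for some $t\in\mathcal T$ and $j\in\Z^k$. Take $p=p'-Gj$ and $\hat u=u_0+Gt$.

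(b) Let $\mathcal V'$ be the set of vectors in $L\cap[-1/12,13/12]^m$ that are congruent modulo $\Z^m$ to $Gt$ for some $t\in\mathcal T$. By Lemma \ref{LatticeLm}, every $h\in L\cap[0,1]^m$ is within $\ell_\infty$-distance $1/12$ of $\mathcal V'$. Fix $N$ with $\det G_{N\,*}\ne0$. A vector of $L$ is determined by its $k$ components in $N$, and for a given $t$ each of them has at most two possible values. So $\mathcal V'$ can be listed by testing $2^k|\mathcal T|$ vectors.

Choose greedily a maximal subset $\mathcal V\subseteq\mathcal V'$ with pairwise $\ell_\infty$-distances greater than $1/12$. Every $h$ as above is within distance $1/6$ of $\mathcal V$. The balls of radius $1/24$ in $L$ centered at the points of $\mathcal V$ are disjoint, and they lie in the ball of radius $27/24$ centered at $0$. Comparing volumes gives $|\mathcal V|\le27^k$. Thus the greedy choice takes at most $27^k|\mathcal V'|$ comparisons of vectors.
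\end{proof}

\section{Computing the width of polytopes and simplices}

By linear programming duality,
\begin{equation}\label{Dual}
w_c(P)=\min\{b^\top(y-z):\ A^\top y=A^\top z=c,\ z\le0\le y\}.
\end{equation}
The next lemma is a dual form of the argument in \cite[Proposition 1.9]{HKW22}.

\begin{lemma}\label{RowLm}
If $h\in L$ and $h\ge0$, then $b^\top h\ge F\,\|h\|_\infty$.
\end{lemma}

\begin{proof}
Fix $i$, and let $x$ minimize $A_{i\,*}x$ over $P$. Then $b_i-A_{i\,*}x\ge F$, so $b^\top h=(b-Ax)^\top h\ge Fh_i$.
\end{proof}

Suppose that $w_c(P)<F$. Then the optimal vectors $z,y$ in \eqref{Dual} are opposite corners of a box with all sides shorter than $1$. Lemma \ref{NetLm} lets us guess approximately an integer translate of this box, and to recover $c$ we must find the integer point in the translate. The approximation can leave two options for every component, that is, $2^m$ options in total. Our key observation is that only $m+1$ of them have to be tested.

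\begin{lemma}\label{RoundLm}
Given $\hat u,g\in\Q^m$, one can compute in polynomial time a list of at most $m+1$ integer vectors that contains every $p\in\Z^m$ for which there are $u,v\in\hat u+L$ with
\[
v\le g\le u,\qquad v\le p\le u,\qquad b^\top(u-v)<F.
\]
\end{lemma}

\begin{proof}
Let $I=\{i:g_i\notin\Z\}$. For each $i\in I$, compute
\[
\tau_i=\min\{b^\top\xi:\ \xi\in\hat u+L,\ \xi\ge g,\ \xi_i\ge\lceil g_i\rceil\}.
\]
Since $P$ is bounded, $L$ contains a strictly positive vector, so this program is feasible. It is bounded below because, for a fixed $x\in P$, its objective equals $(b-Ax)^\top\xi+x^\top A^\top\hat u$, and $b-Ax\ge0$.

Let $p,u,v$ be as in the statement. Lemma \ref{RowLm} gives $\|u-v\|_\infty<1$. Hence $p_i\in\{\lfloor g_i\rfloor,\lceil g_i\rceil\}$ for all $i$. We claim that, for $i\in I$,
\begin{equation}\label{Threshold}
p_i=\lceil g_i\rceil\iff\tau_i\le b^\top u.
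\end{equation}
If $p_i=\lceil g_i\rceil$, then $u$ is feasible for the $i$-th program, so $\tau_i\le b^\top u$. If $p_i=\lfloor g_i\rfloor$, let $\xi$ be an optimal solution of this program. Then $\xi-v\in L$, $\xi-v\ge0$, and $\xi_i-v_i\ge\lceil g_i\rceil-p_i=1$. By Lemma \ref{RowLm}, $\tau_i=b^\top\xi\ge b^\top v+F>b^\top u$. This proves \eqref{Threshold}.

Sort $I$ by increasing $\tau_i$. By \eqref{Threshold}, the vector $p$ is obtained from $g$ by rounding up on an initial segment of $I$ and rounding down elsewhere. There are at most $m+1$ initial segments.
\end{proof}

\begin{theorem}\label{MainTh}
Let $A\in\Z^{(n+k)\times n}$, $b\in\Q^{n+k}$, and let $P=P(A,b)$ be an $n$-dimensional polytope. The width and a flat direction of $P$ can be found in time
\[
2^{O(k)}\,\Delta\,\min\{\Delta,k^k\}\,\poly(\phi).
\]
Within the same time, one can list all $c\in\Z^n$ with $w_c(P)<F$.
\end{theorem}

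\begin{proof}
Construct the sets $\mathcal U,\mathcal V$ of Lemma \ref{NetLm}. For each pair $(\hat u,\hat h)\in\mathcal U\times\mathcal V$, consider the intervals
\[
J_i=[\hat u_i-\hat h_i-1/4,\ \hat u_i+1/4],\qquad i=1,\dots,m.
\]
Since $\hat h_i+1/2<2$, each of them contains at most two integers. If one of them contains none, skip the pair. Otherwise, let $g_i$ be the arithmetic mean of the integers in $J_i$, and apply Lemma \ref{RoundLm} to $\hat u$ and $g$. For each $p$ in the resulting list, declare the integer vector $c=A^\top(\hat u-p)$ a candidate, and compute $w_c(P)$ by linear programming. Finally, return a vector of the smallest width among the non-zero candidates and the rows of $A$. There are at most $48^k27^k(m+1)\Psi$ candidates, which gives the stated running time.

It remains to prove that every $c\in\Z^n$ with $w_c(P)<F$ is a candidate. Let $y,z$ be optimal in \eqref{Dual}, and let $h=y-z$. By Lemma \ref{RowLm}, $h\in L\cap[0,1]^m$. Choose $p,\hat u$ for $y$ and $\hat h$ for $h$ as in Lemma \ref{NetLm}, and put $u=y+p$, $v=z+p$. Then $u,v\in\hat u+L$, $v\le p\le u$, and $b^\top(u-v)<F$. Moreover,
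\[
\|u-\hat u\|_\infty\le\tfrac1{12},\qquad\|v-(\hat u-\hat h)\|_\infty\le\tfrac1{12}+\tfrac16=\tfrac14.
\]
Thus $p_i\in[v_i,u_i]\subseteq J_i$, and the pair $(\hat u,\hat h)$ is not skipped. If $p_i$ is the only integer in $J_i$, then $g_i=p_i\in[v_i,u_i]$. If $J_i$ contains two integers $j$ and $j+1$, then $\hat u_i\ge j+3/4$ and $\hat u_i-\hat h_i\le j+1/4$. This gives $v_i\le j+1/2\le u_i$, where $j+1/2=g_i$. Hence $v\le g\le u$, and $p$ is in the list of Lemma \ref{RoundLm}. The corresponding candidate is $A^\top(\hat u-p)=A^\top y=c$.
\end{proof}

\begin{corollary}
The width problem is fixed-parameter tractable in $k$ and $\Delta$. It is solvable in polynomial time on every class of inputs with $k=O(\log\phi)$ and $\Delta\le\poly(\phi)$.
\end{corollary}

For a simplex, the thresholds can be written explicitly, and the largest minor can be replaced with the smallest one. As in \cite{GOM65,GMPV18}, we work with the finite group of a square matrix.

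\begin{theorem}\label{SimplexTh}
Let $A\in\Z^{(n+1)\times n}$, $b\in\Q^{n+1}$, and let $P=P(A,b)$ be an $n$-dimensional simplex. The width and a flat direction of $P$ can be found in time $\poly(\phi)$ plus $O(\delta(A)\,n\log n)$ arithmetic operations on integers with $O(\log2\Delta)$ bits.
\end{theorem}

\begin{proof}
Let $\lambda_i>0$ be the absolute value of the minor obtained by deleting the $i$-th row of $A$. Since $P$ is bounded, Cramer's rule gives $A^\top\lambda=0$. So $\lambda^\top(b-Ax)=\beta$ for all $x$, where $\beta=\lambda^\top b>0$. The vertex $v_i$ opposite to the $i$-th facet therefore has slack $\beta/\lambda_i$ in the $i$-th inequality.

Reorder the rows so that $\lambda_{n+1}=\delta(A)$, and let $B$ consist of the first $n$ rows. The vector $c=B^\top y$ is integral if and only if $y$ lies in the lattice $\Lambda=(B^\top)^{-1}\Z^n$, which contains $\Z^n$ with index $\delta(A)$. Since $c^\top(v_{n+1}-v_i)=\beta y_i/\lambda_i$ for $i\le n$, we have
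\begin{equation}\label{SimplexWidth}
\frac{w_c(P)}{\beta}=\max\Bigl\{0,\frac{y_1}{\lambda_1},\dots,\frac{y_n}{\lambda_n}\Bigr\}+\max\Bigl\{0,-\frac{y_1}{\lambda_1},\dots,-\frac{y_n}{\lambda_n}\Bigr\}.
\end{equation}
On $\Z^n\setminus\{0\}$, the minimum of \eqref{SimplexWidth} is $1/\Delta$, and it is attained at a unit vector.

Consider another coset $g+\Z^n$, where $g\in\Lambda\cap[0,1)^n$ and $g\ne0$. Replacing a non-negative $y_i$ with $g_i$, or a negative $y_i$ with $g_i-1$, does not increase \eqref{SimplexWidth}. So we may assume that $y_i\in\{g_i,g_i-1\}$. Put $\alpha_0=0$ and $\alpha_i=(1-g_i)/\lambda_i$, and sort the indices so that $\alpha_1\le\dots\le\alpha_n$. If $y_j<0$, then setting $y_i=g_i-1$ for all $i<j$ increases neither maximum. Hence the minimum over the coset equals
\[
\min_{0\le j\le n}\Bigl(\alpha_j+\max_{i>j}\frac{g_i}{\lambda_i}\Bigr),
\]
where an empty maximum is $0$. After sorting, one pass gives this value and a minimizer.

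The Smith normal form of $B$ presents $\Lambda/\Z^n$ as a direct sum of cyclic groups with explicit generators. Thus all the integer vectors $\delta(A)g$ can be listed using $O(\delta(A))$ vector additions modulo $\delta(A)$. Each of them is processed in $O(n\log n)$ operations, on fractions whose numerators and denominators are $O(\Delta^3)$.
\end{proof}

\section{On the complexity of the width problem for simplices}

SETH \cite{IP01} asserts that for every $\varepsilon>0$ there is $\kappa$ such that $\kappa$-SAT with $N$ variables cannot be solved in time $O(2^{(1-\varepsilon)N})$. We show that it makes the exponent of the minors in Theorem \ref{SimplexTh} optimal.

\begin{lemma}\label{FormsLm}
Let $q\ge3$ be a prime, and let $\ell_1,\dots,\ell_n$ be linear forms on $\F_q^d$ whose only common zero is $0$. In time $\poly(n,\log q)$, one can construct a simplex $P=P(A,b)\subseteq\R^n$ such that all $n\times n$ minors of $A$ are $\pm q^d$, and $w(P)\le1-2/q$ if and only if some $t\ne0$ satisfies $\ell_j(t)\ne1$ for all $j$.
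\end{lemma}

\begin{proof}
Let $\Lambda$ consist of all $y\in q^{-1}\Z^n$ such that $qy\equiv(\ell_1(t),\dots,\ell_n(t))^\top\pmod q$ for some $t$. This lattice contains $\Z^n$ with index $q^d$. Compute a basis matrix $Y$ of $\Lambda$. The matrix $B=(Y^\top)^{-1}$ is integral, and $|\det B|=q^d$. The system $-Bx\le0$, $\mathbf 1^\top Bx\le1$ has the required minors. It defines the simplex $P$ whose vertices are $0$ and the columns of $Y^\top$. So $w_c(P)$ is the length of the smallest interval that contains $0$ and all components of $y=Yc$.

Suppose that this length is at most $1-2/q$ for some $y\in\Lambda\setminus\{0\}$. Then the integers $0,qy_1,\dots,qy_n$ miss some residue $a\ne0$ modulo $q$. The vector $t$ corresponding to $y$ is non-zero, since $0<|qy_j|<q$ for some $j$. Thus $t/a$ is as required. Conversely, given $t$, represent each $\ell_j(t)$ by an integer $qy_j\in\{-(q-2),\dots,0\}$. This gives $y\in\Lambda\setminus\{0\}$ with an interval of length at most $1-2/q$.
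\end{proof}

The next reduction encodes assignments by residues modulo distinct primes. This is a classical device; compare \cite{LAG85}.

\begin{theorem}\label{SethTh}
Assume SETH, and let $\varepsilon>0$. The width of a simplex $P(A,b)$ cannot be computed in time $\Delta^{1-\varepsilon}\poly(\phi)$, even if $\delta(A)=\Delta(A)$.
\end{theorem}

\begin{proof}
Suppose that such an algorithm exists for some $\varepsilon<1$, and take a $\kappa$-CNF formula with $N$ variables. Let $r$ be a constant to be chosen later. Adding a bounded number of variables, we may assume that $N=r^2s$ with $s$ large. Split the variables into $r^2$ groups of size $s$, and the groups into $r$ blocks of $r$ groups. Let $i(g)$ be the block of the group $g$. Choose distinct primes $p_g\in(2^s,2^{s+1})$, one for each group. Put $K=2^{r(s+1)}$, and choose a prime $q$ with
\[
\kappa K2^{\kappa(s+1)}<q\le2\kappa K2^{\kappa(s+1)}.
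\]
A vector $t\in\{1,\dots,K\}^r$ encodes the assignment that gives the group $g$ the $s$ lowest bits of $t_{i(g)}\bmod p_g$. By the Chinese remainder theorem, every assignment is encoded by some $t$.

Consider a clause, and let $J$ be the set of the at most $\kappa$ groups that it meets. Put
\[
\pi=\prod_{g\in J}p_g,\qquad\theta(t)=\sum_{g\in J}\frac{\pi}{p_g}\,t_{i(g)},\qquad\ell(t)=\sum_{g\in J}\Bigl\lfloor\frac q{p_g}\Bigr\rfloor t_{i(g)}.
\]
For $t\in\{1,\dots,K\}^r$, we have $0\le\theta(t)-\pi\ell(t)/q<\pi\kappa K/q<1$, so $\theta(t)=\lceil\pi\ell(t)/q\rceil$. Hence $\ell(t)\bmod q$ determines $\theta(t)\bmod\pi$. This in turn determines $t_{i(g)}\bmod p_g$ for all $g\in J$, and therefore the value of the clause.

For every clause and every $a\in\F_q$ that decodes in this way to the value false, write the condition $\ell(t)\ne a$. Add the conditions $t_i\ne a$ for all $i$ and all $a\in\F_q\setminus\{1,\dots,K\}$. The resulting system has $q\poly(N)$ conditions, and it has a solution in $\F_q^r$ if and only if the formula is satisfiable.

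Now introduce a variable $t_0$ and the following linear forms on $\F_q^{r+1}$:
\[
\mu t_0\quad(\mu\in\F_q\setminus\{1\}),\qquad t_0+\mu(\ell(t)-at_0)\quad(\mu\in\F_q\setminus\{0\}),
\]
where the second family is taken for every condition $\ell(t)\ne a$ of the system. The conditions $t_i\ne0$ contribute the forms $t_0+\mu t_i$. In particular, the only common zero of all forms is $0$.

Let $(t_0,t)\ne0$. If $t_0\notin\{0,1\}$, then some form $\mu t_0$ equals $1$. If $t_0=0$, then some form $t_0+\mu t_i$ equals $1$. If $t_0=1$, then no form equals $1$ exactly when $t$ solves the system. By Lemma \ref{FormsLm}, satisfiability is decided by the width of a simplex with $\delta(A)=\Delta(A)=q^{r+1}$ and $n\le q^2\poly(N)$.

The total time, including the search for the primes, is $q^{(1-\varepsilon)(r+1)+C}\poly(N)$, where $C$ does not depend on $r$. We have $\log_2q=(r+\kappa)N/r^2+O(1)$, and
\[
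\bigl((1-\varepsilon)(r+1)+C\bigr)\frac{r+\kappa}{r^2}\longrightarrow1-\varepsilon\qquad(r\to\infty).
\]
So, for every $\kappa$, a sufficiently large $r$ gives the time $O(2^{(1-\varepsilon/2)N})$. This contradicts SETH.
\end{proof}

\section{On the complexity of the width problem for general polytopes}

We reduce from the following problem. An instance has variables with values in $\{+,-\}$, two of which, $x_+$ and $x_-$, are fixed to $+$ and $-$. It also has constraints of the form
\begin{equation}\label{Constraint}
(x_1=x_2)\ \vee\ (x_3=x_4),
\end{equation}
where the four variables need not be distinct. The question is whether all constraints can be satisfied.

There is a linear-size reduction from 3-SAT to this problem. Indeed, write a clause as $(x_1=\sigma_1)\vee(x_2=\sigma_2)\vee(x_3=\sigma_3)$ with $\sigma_i\in\{x_+,x_-\}$. It is true if and only if some value of a new variable $x$ satisfies both $(x_1=\sigma_1)\vee(x=x_2)$ and $(x=\sigma_2)\vee(x_3=\sigma_3)$.

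From an instance, we build a digraph $(V,E)$ in which every arc $e$ has a \emph{height} $\eta_e\in\{0,1\}$ and a \emph{label} $\gamma_e\in\Z$. Its \emph{core vertices} are the variables and, for each constraint \eqref{Constraint}, five new \emph{auxiliary} vertices $u_0,\dots,u_4$. The constraint contributes the \emph{core arcs}
\[
(u_i,x_i),\ (u_i,u_0)\quad(i=1,2),\qquad(x_i,u_i),\ (u_0,u_i)\quad(i=3,4).
\]
Core arcs have height $0$ and label $0$, and they form no directed cycle. This part of the construction is inspired by the hardness of systems of inequalities over crown posets, proved by Pratt and Tiuryn \cite{PT96}.

\begin{definition}
A \emph{link of type} $(\alpha,\beta,g)$ from $u$ to $v$ is a path with $\max\{\alpha,\beta\}$ edges and new inner vertices, in which every edge is replaced with a pair of opposite arcs. The first $\alpha$ forward arcs and the first $\beta$ backward arcs have height $1$. The forward and the backward arcs of the first edge have labels $g$ and $-g$. All other heights and labels are $0$.
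\end{definition}

Add a root $o$ and the following links:
\begin{itemize}
\item a \emph{basic} link of type $(1,1,0)$ from $o$ to every core vertex;
\item a link from $o$ to every variable, of type $(1,1,1)$ for $x_+$, of type $(1,1,-1)$ for $x_-$, and of type $(3,3,2)$ for the others;
\item for every auxiliary vertex $u$, links of types $(2,2,1)$ and $(2,2,-1)$ from $o$ to a new vertex $u'$, and links of types $(3,4,2)$ and $(4,3,0)$ from $u'$ to $u$.
\end{itemize}

For an oriented cycle $C$ of the underlying undirected multigraph, let $\chi^C\in\{0,\pm1\}^E$ be its signed incidence vector. For $f\in\R^E$, write $f(C)=f^\top\chi^C$. A \emph{test cycle} is a directed cycle that goes from $o$ to a core vertex $u$ along non-basic links, directly or through $u'$, and returns along the basic link of $u$. A test cycle and its reverse both have height at most $7$. Let $C_0$ be the test cycle of $x_+$. Then $\gamma(C_0)=1$, and both $C_0$ and its reverse have height $2$.

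Let $Z\subseteq\R^E$ be the space of circulations. Its dimension is $n=|E|-|V|+1$. Put
\[
P=\{x\in Z:\ x\ge0,\ \eta^\top x\le1\},\qquad\Lambda=\{x\in Z\cap\Z^E:\ \gamma^\top x\equiv0\pmod4\}.
\]
The digraph is strongly connected, and all its directed cycles have positive height. So $P$ is an $n$-dimensional pyramid, namely the convex hull of $0$ and the points $\chi^C/\eta(C)$ for the directed cycles $C$. We measure its width with respect to $\Lambda$, that is, over the non-zero linear functions on $Z$ that are integral on $\Lambda$. In the coordinates of a basis of $\Lambda$, this is the usual width.

The next lemma uses the known description, in terms of circuits, of the minors of a totally unimodular matrix with additional rows; see \cite{AFJ24}.

\begin{lemma}\label{MinorsLm}
In polynomial time, one can find a basis of $\Lambda$ in which $P=P(A,b)$ for integral $A$ and $b$, where $k=|V|$, $\Delta(A)\le48$, and all minors of $(A\,b)$ are at most $144$ in absolute value.
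\end{lemma}

\begin{proof}
First, every oriented cycle $C$ satisfies
\begin{equation}\label{CycleBound}
|\eta(C)|\le12,\qquad|\gamma(C)|\le6.
\end{equation}
This is clear for a pair of opposite arcs. Any other cycle consists of core arcs and of passages through whole links. A passage contributes at most $\max\{\alpha,\beta\}$ to $|\eta(C)|$ and at most $|g|$ to $|\gamma(C)|$. This proves \eqref{CycleBound} if $C$ is formed by two links with the same ends. The links created for a core vertex $u$ meet the rest of the digraph only in $o$ and $u$. So each remaining cycle consists of core arcs and at most two paths from $o$ to the core. Such a path contributes at most $2+4$ to $|\eta(C)|$ and at most $1+2$ to $|\gamma(C)|$, which proves \eqref{CycleBound}.

Choose a spanning tree for which $C_0$ is a fundamental cycle. Let the columns of $M\in\Z^{E\times n}$ be the vectors $\chi^C$ of the fundamental cycles, starting with $C_0$. The matrix $M$ is totally unimodular, contains all unit rows, and its columns form a basis of $Z\cap\Z^E$ \cite{SCHR86}. Define $U$ by letting $U^{-1}$ be the identity matrix with the first row replaced by $\gamma^\top M/4$. Since $\gamma(C_0)=1$, the matrix $U$ is integral, $\det U=4$, and the columns of $MU$ form a basis of $\Lambda$. In this basis,
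\[
A=\binom{-M}{\eta^\top M}U,\qquad b=(0,\dots,0,1)^\top,\qquad k=|E|+1-n=|V|.
\]

Since $b$ is a unit vector, it suffices to bound the minors of $A$. Up to sign, each of them is an $n\times n$ minor of $A$ with the identity matrix $U^{-1}U$ appended below. So it equals $\pm4\det X$, where the rows of $X$ are rows of $M$ and possibly the rows $\eta^\top M$ and $\gamma^\top M/4$. The row $\gamma^\top M/4$ does not occur for the $n\times n$ minors of $A$.

Suppose that $\det X\ne0$, and extend the rows of $M$ that occur in $X$ to a non-singular submatrix $M_{J\,*}$. Then $\det M_{J\,*}=\pm1$, the set $E\setminus J$ is a spanning tree, and the columns of $MM_{J\,*}^{-1}$ are the vectors of its fundamental cycles. Multiplying $X$ by $M_{J\,*}^{-1}$ turns the rows taken from $M$ into unit rows. Hence $4|\det X|$ is one of the numbers
\[
4,\qquad4|\eta(C)|,\qquad|\gamma(C)|,\qquad|\eta(C)\gamma(C')-\eta(C')\gamma(C)|
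\]
for some cycles $C,C'$. Only the first two occur for the $n\times n$ minors of $A$. By \eqref{CycleBound}, these numbers are at most $4$, $48$, $6$, and $144$.
\end{proof}

\begin{definition}
A \emph{placement} assigns a point $(y_u,z_u)\in\R^2$ to the root, to every core vertex and to every vertex $u'$, and an integer $D$ to every link, so that:
\begin{enumerate}
\item[(i)] $(y_o,z_o)=(0,0)$, and $(y_u,z_u)\le(y_v,z_v)$ for every core arc $(u,v)$;
\item[(ii)] $D=0$ on the basic links, and $D=2$ on the links of type $(2,2,1)$;
\item[(iii)] for every link of type $(\alpha,\beta,g)$ from $u$ to $v$, we have $D\equiv2g\pmod8$ and
\begin{equation}\label{LinkIneq}
D-\alpha\le y_v-y_u\le D+\beta,\qquad-D-\alpha\le z_v-z_u\le-D+\beta.
\end{equation}
\end{enumerate}
\end{definition}

\begin{lemma}\label{PlacementLm}
We have $w(P)\le1/4$ if and only if a placement exists.
\end{lemma}

\begin{proof}
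We represent linear functions on $Z$ by vectors $c\in\R^E$. Two vectors represent the same function if and only if they differ by a potential difference.

Suppose that a placement exists. Define $d\in\Z^E$ by putting $D$ and $-D$ on the forward and backward arcs of the first edge of each link, and $0$ elsewhere. Then $c=d/8$ is congruent to $\gamma/4$ modulo $\Z^E$. So $c$ is integral on $\Lambda$, and $c(C_0)\ne0$. If a directed cycle $C$ is a pair of opposite arcs of a link, then $d(C)=0$. Otherwise, it consists of core arcs and whole links. Summing the inequalities for $y$ in (i) and \eqref{LinkIneq} along $C$ gives $d(C)\le\eta(C)$, and those for $z$ give $-d(C)\le\eta(C)$. Thus $|c^\top x|\le1/8$ on $P$, and $w(P)\le1/4$.

Conversely, let $c$ be non-zero on $Z$ and integral on $\Lambda$, with $w_c(P)\le1/4$. We may assume that $c$ vanishes on the forward arcs of the basic links. Since $0\in P$, we have $|c(C)|\le\eta(C)/4$ for every directed cycle $C$. If $\eta(C)\le2$ and $\gamma(C)=0$, then $c(C)$ is an integer, and therefore $c(C)=0$. Applying this to the pairs of opposite arcs, we see that $c$ takes opposite values on them. Applying it to the triangles formed by a core arc and two basic links, we see that $c$ vanishes on the core arcs. If $c$ also vanished on all test cycles, it would be a potential difference. Hence $c(C_1)\ne0$ for some test cycle $C_1$.

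The number $j=4c(C_0)$ is an integer, because $4\chi^{C_0}\in\Lambda$. For every cycle $C$, we have $\chi^C-\gamma(C)\chi^{C_0}\in\Lambda$, so
\begin{equation}\label{Congruence}
c(C)\equiv j\gamma(C)/4\pmod1.
\end{equation}
If $j=0$, then $c(C_1)$ is a non-zero integer. The cycle $C_1$ and its reverse then give $w_c(P)\ge2/7>1/4$, a contradiction. The cycle $C_0$ and its reverse show that $c$ takes the values $\pm j/8$ on $P$. Therefore $j=\pm1$, and the range of $c$ on $P$ is exactly $[-1/8,1/8]$. Replacing $c$ with $-c$ if necessary, assume that $j=1$.

Put $d=8c$, and let $D$ be the sum of $d$ over the forward arcs of a link. Changing the potentials of the vertices $u'$, we achieve (ii). Then \eqref{Congruence}, applied to the test cycles, gives $D\equiv2g\pmod8$ for all links. The arc lengths $\eta-d$ and $\eta+d$ have no negative directed cycles. So there are $y,z\in\R^V$ with $y_o=z_o=0$ such that
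\[
d_e\le\eta_e+y_v-y_u,\qquad-d_e\le\eta_e+z_v-z_u
\]
for every arc $e=(u,v)$. On the core arcs, this gives (i). Summing along a link in both directions gives \eqref{LinkIneq}.
\end{proof}

\begin{lemma}\label{SatLm}
A placement exists if and only if the instance is satisfiable.
\end{lemma}

\begin{proof}
We first determine which points $(y,z)$ are allowed for a core vertex by its own links. The basic link says exactly that $(y,z)\in[-1,1]^2$.

For $x_+$, condition (iii) forces $D=2$ and $(y,z)=(1,-1)$. For $x_-$, it forces $D=-2$ and $(y,z)=(-1,1)$. For any other variable, it leaves the options $D=4$, $(y,z)=(1,-1)$ and $D=-4$, $(y,z)=(-1,1)$. We identify the points $(1,-1)$ and $(-1,1)$ with the values $+$ and $-$.

Let $u$ be auxiliary. The link of type $(2,2,1)$ gives $0\le y_{u'}\le4$ and $-4\le z_{u'}\le0$. So there are two possibilities for the link of type $(2,2,-1)$.
\begin{itemize}
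\item It has $D=-2$, and $(y_{u'},z_{u'})=(0,0)$. The link of type $(4,3,0)$ with $D=0$ does not restrict $u$. The link of type $(3,4,2)$ must have $D=4$ or $D=-4$. The first value says that $y=1$, $z\le0$, and the second that $y\le0$, $z=1$.
\item It has $D=6$, and $(y_{u'},z_{u'})=(4,-4)$. The link of type $(3,4,2)$ with $D=-4$ does not restrict $u$. The link of type $(4,3,0)$ must have $D=0$ or $D=-8$. The first value says that $y\ge0$, $z=-1$, and the second that $y=-1$, $z\ge0$.
\end{itemize}
Thus the set of points allowed for $u$ is
\[
S=\{(y,z):\ yz\le0,\ \max\{|y|,|z|\}=1\}.
\]
It remains to fix the values of the variables and to show that a constraint \eqref{Constraint} is true if and only if $u_0,\dots,u_4$ can be placed in $S$ in agreement with (i).

Suppose that the constraint is true. For $i=1,2$, place $u_i$ at $(0,-1)$ if $x_i=+$, and at $(-1,0)$ otherwise. For $i=3,4$, place $u_i$ at $(1,0)$ if $x_i=+$, and at $(0,1)$ otherwise. Each of the first two points is below each of the last two. Place $u_0$ at the point of $u_1$ if $x_1=x_2$, and at the point of $u_3$ otherwise. All inequalities in (i) hold.

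Suppose that the constraint is false and that such a placement exists. One of $x_1,x_2$, say $x_i$, is at $(1,-1)$. Then $z_{u_i}=-1$, so $y_{u_i}\ge0$ by the definition of $S$, and hence $y_{u_0}\ge0$. The other variable is at $(-1,1)$ and gives $z_{u_0}\ge0$ symmetrically. Next, one of $x_3,x_4$, say $x_l$, is at $(1,-1)$. Then $y_{u_l}=1$, so $z_{u_l}\le0$, and hence $z_{u_0}\le0$. The other variable gives $y_{u_0}\le0$. Thus $u_0$ is at $(0,0)\notin S$, a contradiction.
\end{proof}

\begin{theorem}\label{HardTh}
It is NP-hard to decide whether $w(P(A,b))\le1/4$, even if $P(A,b)$ is a pyramid, $b$ is a unit vector, $\Delta(A)\le48$, and all minors of $(A\,b)$ are at most $144$ in absolute value. Under ETH, this problem cannot be solved in time $2^{o(k)}\poly(\phi)$.
\end{theorem}

\begin{proof}
Lemmas \ref{MinorsLm}, \ref{PlacementLm}, and \ref{SatLm} give a polynomial-time reduction from 3-SAT. For a formula with $N$ variables and $N'$ clauses, it produces $k=|V|=O(N+N')$. By the sparsification lemma \cite{IPZ01}, ETH implies that 3-SAT cannot be solved in time $2^{o(N+N')}$.
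\end{proof}

\end{document}
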